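# A Short Proof of the Optimality Conditions for Budget Allocation in Tabu Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

When tabu search (TS) evaluates solutions by simulation, the samples of each iteration must be divided among the neighbors and the best-known solution. Yu, Lahrichi and Matta (2023) gave sufficient conditions for a static allocation to maximize the large deviations rate of a false move, using a case analysis of the Karush-Kuhn-Tucker (KKT) system. We prove their theorem from the definition of the rates, with one linear bound and one regrouping of the budget. The proof needs no concavity, optimality theorem or case distinction. As in the original, the outputs are light-tailed, and the rates are differentiable with well-defined derivative ratios at the allocation considered. For such allocations, the same regrouping gives necessary and sufficient conditions. A normal example with four solutions shows that the original conditions are not necessary.

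*Keywords:* simulation optimization; tabu search; optimal computing budget allocation; large deviations.

## 1. Introduction

Tabu search (Glover, 1986) moves at each iteration to the best admissible neighbor of the current solution and keeps a record of the best solution found. When objective values are estimated by simulation, noise can corrupt both the move and the record. With a limited number of samples, the chance of an error depends on how the samples are divided.

Yu et al. (2023) formulated this problem as maximizing the smallest large deviations rate among the comparisons of one iteration. Their main result, Theorem 1, gives three conditions under which an allocation is optimal. Its proof verifies a constraint qualification, solves a KKT system for the multipliers, separates two cases, and merges the resulting sets of conditions.

This article observes that the first of the three conditions is simply a way of regrouping the total budget, with one term for each comparison. Each term bounds the corresponding rate, and the theorem follows by addition. The contributions are the following:

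1. We give a self-contained proof of Theorem 1 of Yu et al. (2023) in its original generality: light-tailed outputs, any number of tabu and non-tabu neighbors, and a positive allocation at which the rates are differentiable and the conditions are defined. The whole proof is Appendix A.

2. Under the same assumptions, we show that relaxing one equality makes the conditions necessary as well as sufficient. The relaxation is needed, because the original conditions can have no solution.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 gives exact examples, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2. Literature review

The allocation problem of TS descends from ranking and selection (R&S), where the best of finitely many alternatives is sought. Chen et al. (2000) derived approximate sampling ratios for normal outputs. Glynn and Juneja (2004) introduced the large deviations formulation and obtained, from first-order conditions, that the pairwise rates should be equal and certain derivative ratios should sum to one. Garivier and Kaufmann (2016) obtained analogous conditions for best-arm identification. In these problems, all comparisons involve a single reference alternative.

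With several references, the optimal allocation need not equalize all rates. Zhang et al. (2021) enumerate cases according to which multipliers vanish when the top $m$ alternatives are selected. You et al. (2023) and Qin and You (2023) keep the dual variables in their optimality criteria, which they derive from the KKT conditions for exponential-family models.

For metaheuristics, Zhang et al. (2016) applied the large deviations formulation to particle swarm optimization, and Yu et al. (2023) applied it to TS. The TS model has two references, which are also compared with each other. The shortest route to its sufficient conditions suggested by this literature is to establish concavity, exhibit multipliers, and invoke KKT sufficiency or a dual criterion of the above kind.

The ingredients of our more direct proof are classical. The formula for the partial derivatives of a pairwise rate is an instance of the envelope theorem, used by Glynn and Juneja (2004) and You et al. (2023). Bounding a minimum by a weighted sum is weak duality (Boyd and Vandenberghe, 2004, Chapter 5). The model and Theorem 1 below are due to Yu et al. (2023). What we add is the direct argument and the corrected converse.

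## 3. Problem formulation

### *3.1. Tabu search*

Consider one iteration, with the following notation:

- $x_0$ is the best-known solution, and $x_u$, $u\in N=\{1,\dots,k\}$, are the neighbors.
- $Y(x_u)$ is the simulation output of $x_u$. Its mean $y_u$ is to be minimized.
- $J\subset N$ indexes the tabu neighbors, and $I=N\setminus J\neq\emptyset$ indexes the others.
- $b\in I$ is the index of the best non-tabu neighbor.

In the scenario called *Best-Holding*, no neighbor improves on $x_0$, and TS should move to $x_b$ and retain $x_0$. An error occurs when some neighbor $x_u$ appears better than its *reference* $x_{v(u)}$, where

$$v(i)=b\quad(i\in I\setminus b),\qquad v(j)=0\quad(j\in J),\qquad v(b)=0 .$$

**Assumption 1.** *The outputs are light-tailed: each $E[e^{\theta Y(x_u)}]$ is finite for $\theta$ near zero.*

This includes the normal, Bernoulli, Poisson and gamma families. Let

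$$\mathscr I_u(\tau)=\sup_{\theta}\big(\theta\tau-\log E[e^{\theta Y(x_u)}]\big).$$

This function is nonnegative (take $\theta=0$), lower semicontinuous (it is a supremum of affine functions), and tends to infinity with $|\tau|$ (take $\theta=\pm\varepsilon$).

### *3.2. The budget allocation problem*

An *allocation* is a vector $\alpha=(\alpha_0,\dots,\alpha_k)$ of positive sampling ratios with sum one. For any positive vector $\alpha$, the rate of comparison $u\in N$ is

$$G_u(\alpha)=\inf_{\tau}\big(\alpha_u\mathscr I_u(\tau)+\alpha_{v(u)}\mathscr I_{v(u)}(\tau)\big).\tag{1}$$

The infimum is attained, by the three properties above. For the standard families with independent samples, $G_u$ is the exponential decay rate of the probability that comparison $u$ goes wrong (Glynn and Juneja, 2004). This motivates Model (10) of Yu et al. (2023), which we take as given:

$$\max\ z\qquad\text{s.t.}\quad G_u(\alpha)\ge z\ \ \forall u\in N,\qquad \sum_{u=0}^k\alpha_u=1,\qquad \alpha_0,\dots,\alpha_k>0.\tag{2}$$

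Our $G_i$, $G_j$ and $G_b$ are their $G_{ib}$, $G_{j0}$ and $G_{b0}$.

**Definition 1.** *An allocation $\alpha$ is regular if, for every $u\in N$, $G_u$ is finite and differentiable at $\alpha$ and $\partial G_u/\partial\alpha_u\neq0$. At a regular allocation, put*

$$p_u=\frac{\partial G_u}{\partial\alpha_u},\qquad r_u=\frac{\partial G_u/\partial\alpha_{v(u)}}{\partial G_u/\partial\alpha_u},\qquad R=\sum_{i\in I\setminus b}r_i .\tag{3}$$

Regularity adds no hypothesis to the original theorem. There the rates are taken to be continuously differentiable, and the $p_u$ are the denominators in the conditions.

## 4. Simulation budget allocation

### *4.1. Budget Allocation of Scenario Best-Holding*

**Theorem 1** (Yu et al., 2023). *Under Assumption 1, a regular allocation $\alpha$ is optimal for Model (2) if*

$$\sum_{j\in J}r_j+(1-R)\,r_b=1,\tag{4a}$$

$$G_1(\alpha)=G_2(\alpha)=\dots=G_k(\alpha),\tag{4b}$$

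$$1-R\ge0.\tag{4c}$$

*Proof.* See Appendix A. □

These are conditions (11a)–(11c) of the original. Its conditions (11d) and (11e) say that $\alpha$ is an allocation.

**Remark 1.** *The proof shows what the conditions mean. Charge each comparison $i\in I\setminus b$ with the whole budget of $x_i$ and a share $r_i$ of the budget of $x_b$. Charge each $j\in J$ with the whole budget of $x_j$ and a share $r_j$ of the budget of $x_0$. The share $1-R$ of $x_b$ that remains, together with a share $(1-R)r_b$ of $x_0$, is charged to comparison $b$. Then (4c) says that $x_b$ is not overdrawn, and (4a) says that the shares of $x_0$ add up to one.*

**Remark 2.** *After normalization, the terms of the sum $W$ in Appendix A are the KKT multipliers of the rate constraints, so the argument is an instance of weak duality. The saving is that these numbers are read off from the regrouping. No multiplier system is solved or checked, no theorem of convex programming is used, and $R=1$ is not a separate case.*

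When $R=1$, comparison $b$ is charged nothing, and its rate need not equal the others. This is the only obstacle to a converse.

**Theorem 2.** *Under Assumption 1, let $\alpha$ be a regular allocation and let $z_\alpha=\min_{u\in N}G_u(\alpha)$. Then $\alpha$ is optimal for Model (2) if and only if it satisfies (4a), (4c) and*

$$G_u(\alpha)=z_\alpha\quad\forall u\in N\setminus b,\qquad (1-R)\big(G_b(\alpha)-z_\alpha\big)=0.\tag{5}$$

*Proof.* See Appendix B. □

**Remark 3.** *Yu et al. (2023) state only sufficiency, but their Appendix C also argues that (4b) must hold at an optimum with $R=1$. The argument proposes to exploit any slack in $G_b$ by lowering $\alpha_0$ or $\alpha_b$. Doing so also lowers the rates $G_j$ or $G_i$, and Section 5 shows that the conclusion can fail. Their theorem as stated is unaffected.*

### *4.2. Budget Allocation of Scenario Best-Improving*

In this scenario, the best neighbor $x_g$ improves on $x_0$, and all other solutions have $x_g$ as their reference. The proofs do not use the order of the means. We may therefore give $x_g$ the label $0$, call any other solution $b$, and place the rest in $J$. Then $I=\{b\}$ and $R=0$, and Theorem 2 reduces to the R&S conditions of Glynn and Juneja (2004).

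**Corollary 1.** *Under Assumption 1, if all comparisons have the same reference, a regular allocation is optimal if and only if all rates are equal and $\sum_u r_u=1$.*

## 5. Numerical results

All values in this section are exact. For normal outputs, $\mathscr I_u(\tau)=(\tau-y_u)^2/(2\sigma_u^2)$. Minimizing the quadratic in (1) gives, with $v=v(u)$,

$$G_u(\alpha)=\frac{(y_u-y_v)^2}{2(\sigma_u^2/\alpha_u+\sigma_v^2/\alpha_v)},\qquad r_u=\frac{\alpha_u^2/\sigma_u^2}{\alpha_v^2/\sigma_v^2}.\tag{6}$$

Every allocation is regular when $y_u\ne y_{v(u)}$ for all $u\in N$. Table 1 gives two instances with unit variances, $J=\{1\}$, $I=\{2,3\}$ and $b=2$, so that $R=r_3$.

Table 1: Two instances of Scenario Best-Holding

| Instance | $(y_0,y_1,y_2,y_3)$ | $\alpha$ | $(r_1,r_2,r_3)$ | $(G_1,G_2,G_3)$ |
|---|---|---|---|---|
| C1 | $(0,2,1,3)$ | $(7,1,7,1)/16$ | $(1/49,\ 1,\ 1/49)$ | $(7/64,\ 7/64,\ 7/64)$ |
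| C2 | $(0,1,2,3)$ | $(1,1,1,1)/4$ | $(1,\ 1,\ 1)$ | $(1/16,\ 1/4,\ 1/16)$ |

In C1, conditions (4a)–(4c) hold, so the allocation is optimal by Theorem 1. In C2, we have $R=1$, and (4a) and (5) hold. The allocation is optimal by Theorem 2, although it violates (4b).

In fact, no allocation satisfies (4b) in C2. By (6), equal rates would require a number $c>0$ with

$$\frac1{\alpha_1}+\frac1{\alpha_0}=c,\qquad\frac1{\alpha_3}+\frac1{\alpha_2}=c,\qquad\frac1{\alpha_2}+\frac1{\alpha_0}=4c,$$

but the first two equations make the third sum smaller than $2c$.

The same happens in test instance A1 of Yu et al. (2023), where $y_u=u$, $k=9$, $J=\{1,2\}$ and the variances are equal. The pairs $(1,0)$, $(4,3)$ and $(3,0)$ would require sums $c$, $c$ and $9c$.

## 6. Conclusions

For light-tailed outputs and regular allocations, the sufficient conditions of Yu et al. (2023) follow from a linear bound on each rate and a regrouping of the budget. The regrouping also characterizes the regular optimal allocations: all rates are equal, except that the comparison of $x_b$ with $x_0$ may have a larger rate when $R=1$.

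These results concern the static model of one iteration with known distributions. We have not analyzed the approximate closed-form policy of Yu et al. (2023) or its sequential implementation. Guarantees for adaptive procedures do not follow from static optimality alone (Li and Wan, 2026) and remain a topic for further work.

## Appendix A. Proof of Theorem 1

*Step 1: a linear bound.* Fix $u\in N$, write $v=v(u)$, and let $\tau$ attain the infimum defining $G_u(\alpha)$. By (1), $G_u(\beta)\le\beta_u\mathscr I_u(\tau)+\beta_v\mathscr I_v(\tau)$ for every positive vector $\beta$. The two sides touch at $\beta=\alpha$, so they have the same partial derivatives there. Hence $p_u=\mathscr I_u(\tau)$, which is positive because $p_u\neq0$, and

$$\beta_u+r_u\beta_v\ \ge\ G_u(\beta)/p_u,\qquad\text{with equality at }\beta=\alpha.\tag{A.1}$$

*Step 2: regrouping the budget.* Let $(z,\beta)$ be feasible for Model (2), and put $W=\sum_{u\in N\setminus b}1/p_u+(1-R)/p_b$. Then

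$$1=\sum_{i\in I\setminus b}(\beta_i+r_i\beta_b)+\sum_{j\in J}(\beta_j+r_j\beta_0)+(1-R)(\beta_b+r_b\beta_0)\ \ge\ zW.\tag{A.2}$$

The equality holds because every coordinate of $\beta$ has total coefficient one. For $\beta_b$ this is $R+(1-R)=1$, and for $\beta_0$ it is (4a). The inequality follows from (A.1), $G_u(\beta)\ge z$ and (4c).

When $\beta=\alpha$ and $z$ is the common rate $z_\alpha$ in (4b), the inequality is an equality. Thus $zW\le1=z_\alpha W$ for every feasible $z$. Since $W\ge0$ by (4c), this gives $W>0$ and $z\le z_\alpha$. □

## Appendix B. Proof of Theorem 2

*Sufficiency.* In Appendix A, condition (4b) is used only to obtain equality in (A.2) at $(z_\alpha,\alpha)$. Condition (5) gives the same equality.

*Necessity.* Let $\alpha$ be regular and optimal. Step 1 of Appendix A uses only regularity, so every $p_u$ is positive. For a direction $d\in\mathbb R^{k+1}$, put $\ell_u=d_u+r_ud_{v(u)}$ for $u\in N$. The derivative of $G_u$ along $d$ is then $p_u\ell_u$.

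The numbers $d_0,\ell_1,\dots,\ell_k$ can be prescribed freely: solve first for $d_b$ and the $d_j$, and then for the $d_i$. The regrouping in (A.2), without assuming (4a), reads

$$\sum_{u=0}^kd_u=c_0d_0+\sum_{u\in N\setminus b}\ell_u+(1-R)\ell_b,\qquad c_0=1-\sum_{j\in J}r_j-(1-R)r_b.\tag{B.1}$$

No direction can make (B.1) zero while $\ell_u>0$ for every $u$ with $G_u(\alpha)=z_\alpha$. Otherwise, for small $\varepsilon>0$, the allocation $\alpha+\varepsilon d$ would raise all these rates, and the remaining rates would stay above $z_\alpha$ by continuity. A failure of any one of the conditions produces such a direction:

- If $c_0\ne0$, take all $\ell_u=1$ and choose $d_0$ to make (B.1) zero.
- If $R>1$, then $k\ge2$. Take $d_0=0$, $\ell_u=1$ for $u\ne b$, and $\ell_b=(k-1)/(R-1)>0$.
- If (5) fails, some $u$ with $G_u(\alpha)>z_\alpha$ has a nonzero coefficient of $\ell_u$ in (B.1). Take $d_0=0$ and $\ell_w=1$ for $w\ne u$, and choose $\ell_u$ to make (B.1) zero.

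Therefore (4a), (4c) and (5) all hold. □
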